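# Fundamental Limits Of Learning Expanding Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a graph can grow while its topology remains learnable from streaming signals. We consider Gaussian Markov random fields with no assumption on the condition number, and we find two transitions. The first occurs at exactly one node per sample. Below this rate every topology can be recovered, whereas at this rate an edge can stay hidden forever. Below it, we also give an online algorithm that, with high probability, never makes a mistake on an infinite stream. For bounded degrees, its delay is of the optimal order $\log N$ and each incoming node costs $O(N\log^2N)$ operations. The second transition concerns graphs of maximum degree $d$. Under polynomial or stretched-exponential growth, the delay is polynomial in $d$. Under exponential growth, the minimax time to recover the graph present at time $\tau$ is $\tau\exp(d^{1/2+o(1)})$. The lower bound lets each generation of nodes conceal the previous one. The upper bound prunes a list of candidate neighborhoods while reading the stream backward in time.

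## I. Introduction

Network topology inference seeks the graph behind a collection of nodal signals [2]. When the signals arrive sequentially, online methods revise the estimate after every observation, typically on a fixed node set [3], [4]. Epidemic, financial and recommendation networks, however, keep acquiring nodes.

Rey, Das and Isufi [1] introduced online topology inference for such expanding graphs. For Gaussian Markov random fields (GMRFs), their method performs a matrix inversion and an eigendecomposition per sample, and they bound its dynamic regret against a sequence of offline estimates. This guarantee does not say whether the true graph is ever found. Their experiments also show errors accumulating when nodes arrive frequently. It is therefore natural to ask whether some growth rates defeat every method, and how soon the true edges can be known at the other rates.

Existing statistical theory does not settle these questions. For a static GMRF with $N$ nodes, degree $d$ and edge strength $\kappa$, order $\kappa^{-2}d\log N$ samples suffice without eigenvalue assumptions [5], and lower bounds appear in [6]. Results for time-varying GMRFs keep the node set fixed [7]. Recent work on expanding networks concerns filtering [8]. Closest to our setting, Yang and Yao [9] study sparse regression with a growing set of observed covariates. Their covariates come from one fixed distribution and satisfy restricted eigenvalue and faithfulness conditions. In an expanding GMRF, by contrast, each arrival can change the distribution of the older signals.

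Section II collects the tools we need. The contributions are the following.

- Section III characterizes the growth schedules under which arbitrary topologies are learnable. In the worst case, each incoming node erases one sample.
- Section IV gives an online algorithm that recovers the true graph. For bounded degrees, it has order-optimal delay and near-linear cost.
- Section V treats sparse graphs that grow faster. It contains our main result, the $\exp(d^{1/2+o(1)})$ law for exponential growth.

Section VI concludes, and the appendices contain the proofs.

## II. Fundamentals of Gaussian topology inference

Let $x\sim\mathcal N(0,S^{-1})$ with $S\succ0$. Nodes $i\ne j$ are adjacent when $S_{ij}\neq0$, and the *strength* of the edge is $|S_{ij}|/\sqrt{S_{ii}S_{jj}}$. Define
$$\beta^i_l=S_{il}/S_{ii},\qquad \sigma_i^2=1/S_{ii}.$$
Since $\operatorname{Cov}(\beta^i\cdot x,x_l)=\sigma_i^2\mathbf 1\{l=i\}$,
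$$\beta^i\cdot x\sim\mathcal N(0,\sigma_i^2)\ \text{ is independent of }(x_l)_{l\ne i}.\tag{1}$$
This is the basis of neighborhood regression [10]. If all edges have strength at least $\kappa$, it suffices to find estimates $b^i$ with
$$|b^i_j-\beta^i_j|<\kappa\sigma_i/(2\sigma_j)\quad\text{for all }i\neq j.\tag{2}$$
Indeed, $\{i,j\}$ is then an edge exactly when $|b^i_jb^j_i|>\kappa^2/4$, a rule taken from [5].

**Probabilistic tools.** We use the following standard facts [11], [12].

- **(P1)** The probabilities $\mathbb P(\chi^2_k\le ak)$ for $a<1$ and $\mathbb P(\chi_k^2\ge ak)$ for $a>1$ are at most $(ae^{1-a})^{k/2}$.
- **(P2)** Let $g\sim\mathcal N(0,I_n)$ be independent of a pair $(y,V)$, where $y$ is a vector and $V$ is a subspace of dimension at most $k$. Then $\operatorname{dist}^2(y+g,V)$ stochastically dominates $\chi^2_{n-k}$.
- **(P3)** Take $n$ independent centered Gaussian pairs $(U_t,V_t)$ with variances at most $v$. For $\zeta\le1$, the average of $U_tV_t$ deviates from its mean by more than $\zeta v$ with probability at most $2e^{-c\zeta^2n}$, where $c>0$ is absolute.
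- **(P4)** Total variation satisfies $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. If $M$ laws each have KL divergence at most $D$ from a common reference law, every test among them has average error at least $1-(D+\log2)/\log M$.

## III. Learnability of expanding graphs

Number the nodes in order of arrival. A deterministic nondecreasing *schedule* $N_t$, with $N_0=0$, gives the number of nodes at time $t$. Node $j$ arrives at time $\tau_j=\min\{t:N_t\ge j\}$. Let $\mathcal G[j]$ be the graph induced on the first $j$ nodes, and let $\mathcal G_t=\mathcal G[N_t]$.

**Problem 1.** Fix $\kappa\in(0,1/2]$. Given $x_1,\dots,x_T$, recover $\mathcal G[j]$ under the following assumptions.

**(AS1)** The signals $x_t\sim\mathcal N(0,S_t^{-1})$ are independent, with $S_t\succ0$ of size $N_t\times N_t$.

**(AS2)** The matrices $S_t$ are the leading principal blocks of one array $S$.

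**(AS3)** Every edge has strength at least $\kappa$.

Assumption (AS2) is the case in [1] where the block of previously existing nodes is unchanged. It isolates the effect of growth, and our lower bounds extend to every larger model. We write $\mathcal M(\kappa)$ for this class and $\mathcal M(\kappa,d)$ for its members of maximum degree at most $d$.

Define the *surplus* of node $j$ at time $T$ as
$$m_j(T)=\max\Big\{0,\ \max_{\tau_j\le s\le T}\big[(s-\tau_j+1)-(N_s-j)\big]\Big\}.$$
This is the largest lead that samples have held over arrivals since $j$ joined.

**Theorem 1.** *Consider any schedule, $j\ge2$ and $T\ge\tau_j$. Let $e_j(T)$ be the minimax probability of error in Problem 1 over $\mathcal M(\kappa)$, and let $m=m_j(T)$. Then*
$$\tfrac12\Big(1-\sqrt{1-e^{-\kappa^2m}}\Big)\le e_j(T)\le3j^2e^{-\kappa^2(m-j)/32}.$$
*Consequently, $e_j(T)\to0$ as $T\to\infty$ if and only if $\sup_t(t-N_t)=\infty$.*

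The proof is in Appendix A. As an example, take $N_t=t+2$, so that $m_2(T)=0$ for every $T$. No amount of data then beats a coin flip, in the worst case, at deciding whether the first two nodes are adjacent. This holds even though both nodes appear in every sample and every edge is strong.

## IV. Online recovery of expanding graphs

Below the critical rate, growth helps computation. Once $\mathcal G[j-1]$ is known, all undiscovered neighbors of an old node lie among the recent arrivals. We can regress on all of them and avoid searching over subsets.

### A. Edge test

Fix $i<j$ and a window of $n$ consecutive times in $[\tau_j,T]$. Let $X_l\in\mathbb R^n$ collect the values of node $l$, with zeros before its arrival. Given $A\subseteq\{1,\dots,N_T\}\setminus\{i,j\}$, project $X_i$ and $X_j$ onto the orthogonal complement of $\operatorname{span}\{X_l:l\in A\}$, obtaining $y$ and $z$. Declare an edge when
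$$\frac{|y\cdot z|}{\sqrt{\|y\|^2\|z\|^2-(y\cdot z)^2}}>\frac{2\kappa}5.\tag{3}$$
This is the classical partial correlation test. It remains valid although the covariance may change at every sample.

**Lemma 1.** *Suppose $A$ contains all neighbors of $i$ in $\mathcal G_T$ other than $j$, and $n-|A|\ge\nu\ge2$. Then (3) errs with probability at most $5e^{-\kappa^2\nu/32}$.*

### B. Online algorithm

Fix $\delta\in(0,1)$ and set $\nu_j=\lceil32\kappa^{-2}\log(5j^3/\delta)\rceil$.

**Algorithm 1.** Start from the single node $\hat{\mathcal G}[1]$. For $j=2,3,\dots$, perform three steps.

**Step 1.** Let $\hat d$ be the maximum degree of $\hat{\mathcal G}[j-1]$. Let $T_j$ be the first time at which $m_j(T_j)\ge\hat d+\nu_j$, and wait for it if necessary.

**Step 2.** For each $i<j$, apply (3) on the window $[\tau_j,T_j]$. Take $A$ to be the neighbors of $i$ in $\hat{\mathcal G}[j-1]$ together with $j+1,\dots,N_{T_j}$.

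**Step 3.** Add node $j$ and the declared edges to obtain $\hat{\mathcal G}[j]$.

**Theorem 2.** *Suppose $N_t-N_s\le\gamma(t-s)+B$ for all $0\le s\le t$, with $\gamma<1$. Let $S\in\mathcal M(\kappa)$, let $d_j$ be the maximum degree of $\mathcal G[j-1]$, and set*
$$n_j=\left\lceil\frac{d_j+\nu_j+B}{1-\gamma}\right\rceil.$$
*With probability at least $1-\delta$, simultaneously for all $j$, Algorithm 1 outputs $\mathcal G[j]$ before time $\tau_j+n_j$.*

*Conversely, under any schedule, recovering $\mathcal G[j]$ before time $\tau_j+n$ with probability $1/2$ throughout $\mathcal M(\kappa,1)$ requires*
$$n\ge\kappa^{-2}\big(\tfrac12\log(j-1)-\log2\big).$$

Lemma 1 and Theorem 2 are proven in Appendix B. For fixed $\gamma,B,\delta$, the delay has the optimal order $\kappa^{-2}\log j$ whenever $d_j=O(\kappa^{-2}\log j)$. The algorithm needs to know only $\kappa$.

**Computational complexity.** The columns $X_{j+1},\dots,X_{N_{T_j}}$ are shared by all tests and can be projected out once, in $O(n_j^3+jn_j^2)$ arithmetic operations. Each test then costs $O(n_j(d_j+1)^2)$. With the other parameters fixed, the cost is $O(N\log^2N)$ per incoming node. For comparison, the method of [1] costs $O(N^3)$ per sample, or $O(N^{2.4})$ with fast matrix multiplication.

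The approach also tolerates changes in the old weights.

**Corollary 1.** *Relax (AS2) so that the support among old nodes stays fixed, while the existing entries of each row are modified at no more than $c$ unknown times. Under the schedule condition of Theorem 2, a majority-vote version of Algorithm 1 recovers every $\mathcal G[j]$ with delay at most $C(\gamma,c)(d_j+\nu_j+B)$, with probability at least $1-\delta$.*

This covers Laplacian models $S_t=L_t+\epsilon I$ of degree at most $d$, with $c=d$.

## V. Rapidly expanding sparse graphs

The hard instances in Theorem 1 have unbounded degrees. With bounded degrees, the subset regression of [5] extends to zero-padded signals, as shown in Appendix C.

**Proposition 1.** *Under any schedule, $\mathcal G_\tau$ can be recovered with probability $1-\delta$ throughout $\mathcal M(\kappa,d)$ at any time $T$ satisfying*
$$T-\tau+1\ge C\kappa^{-2}\big(d\log(2N_T)+\log(1/\delta)\big),$$
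*where $C$ is absolute.*

If $\log N_t=O(t^a)$ with $a<1$, then $T=2\tau+O(d^{1/(1-a)})$ suffices for fixed $\kappa,\delta$. Under exponential growth and large $d$, however, the condition is never met, because possible neighborhoods multiply faster than samples can rule them out. Our main theorem describes this regime.

**Theorem 3.** *Fix $\rho>0$ and let $N_t=\lfloor e^{\rho t}\rfloor$. Let $T^*(\tau,d)$ be the first time at which some estimator recovers $\mathcal G_\tau$ with probability at least $2/3$ throughout $\mathcal M(\kappa,d)$. There is $C=C(\rho,\kappa)$ such that, for all $d\ge C$ and $\tau\ge C\log d$,*
$$\exp\Big(\tfrac14\sqrt{\rho d}\Big)\le\frac{T^*(\tau,d)}{\tau}\le\exp\Big(C\sqrt{d\log d}\Big).$$

The proof is in Appendices D and E. Had the graph stopped growing at time $\tau$, then $O(d\tau)$ samples would have been enough. Continued growth thus makes a fixed part of the graph superpolynomially harder to learn.

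The square root can be understood as follows. A node has $d$ neighbors, so over $K$ doublings of time it gains about $d/K$ per doubling. Their identities contribute about $d/K$ units of uncertainty per sample. Concealing the earlier neighbors, on the other hand, takes linear relations whose precision grows geometrically, and these eventually reveal about $K$ units of information per sample. The two rates meet at $K\approx\sqrt d$.

## VI. Conclusion

Arbitrary expanding GMRFs are learnable exactly when the lead of samples over nodes is unbounded. At any rate below one node per sample, bounded-degree graphs can be recovered online with order-optimal delay and near-linear cost. They remain learnable under exponential growth, where the waiting time is multiplied by $\exp(d^{1/2+o(1)})$.

Several limitations remain. The exponents in Theorem 3 differ by a factor of order $\sqrt{\log d}$, and the estimators of Section V are not computationally efficient. The lower bounds in Theorems 1 and 3 use matrices with large condition numbers. Our upper bounds do not cover rewiring among old nodes.

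## Appendix A: Proof of Theorem 1

**Proving the upper bound.** Assume $m\ge j$, since the bound is otherwise trivial. Let $s$ attain the maximum defining $m$. Test each pair in $\{1,\dots,j\}$ on $[\tau_j,s]$, taking $A$ to be the other $N_s-2$ nodes. Then $n-|A|=m-j+2$, and Lemma 1 with a union bound gives the claim.

**Designing the instances.** Let $P=\{j-1,j\}$. For $h\in\{0,1\}$, let $\Omega_h$ be the $2\times2$ matrix with unit diagonal and off-diagonal entry $h\kappa$. For $j<l\le N_T$, draw $w_l$ independently and uniformly from $[1,5/4]^2$. Given $M\ge2$, define $S_T$ by
$$x^\top S_Tx=\sum_{l<j-1}x_l^2+\Big(x_P+\sum_{l>j}w_lx_l\Big)^{\!\top}\Omega_h\Big(x_P+\sum_{l>j}w_lx_l\Big)+M^{-2}\sum_{l>j}x_l^2 .$$
Later nodes are isolated. For $p\in P$ and distinct $l,k\in(j,N_T]$,
$$S_{pl}\ge1+h\kappa,\qquad S_{lk}\ge2(1+h\kappa),\qquad S_{ll}\le4(1+h\kappa).$$
All these edges have strength at least $1/2$. Hence $S\in\mathcal M(\kappa)$, and $P$ is an edge exactly when $h=1$.

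The samples before $\tau_j$ and the nodes before $j-1$ carry no information on $h$. Stack the remaining data in rows indexed by $t\in[\tau_j,T]$. The columns $l>j$ form a matrix $MZ$, where row $t$ of $Z$ consists of $N_t-j$ independent standard Gaussians followed by zeros. The two columns in $P$ form $Y-MZW$. Here $W$ has rows $w_l^\top$, the rows of $Y$ are i.i.d. $\mathcal N(0,\Omega_h^{-1})$, and $Z,W,Y$ are independent.

**Counting the surviving samples.** Let $r_t$ be the rank of the rows of $Z$ up to time $t$. Almost surely $r_t=\min\{r_{t-1}+1,N_t-j\}$, so induction gives $(t-\tau_j+1)-r_t=m_j(t)$. The projector $\Pi$ onto the orthogonal complement of the column space of $Z$ therefore has rank $m$. With $Z^+$ denoting the pseudoinverse,
$$Y-MZW=\Pi Y-MZ\,(W-Z^+Y/M).$$
Thus the data are a function, not depending on $h$, of the triple $(Z,\Pi Y,W-Z^+Y/M)$.

The matrix $W$ has a density and is independent of $(Z,Y)$. By continuity of translations in $L^1$ and dominated convergence, the triple converges in total variation to $(Z,\Pi Y,W)$ as $M\to\infty$. Given $(Z,W)$, the matrix $\Pi Y$ is equivalent to $m$ independent draws from $\mathcal N(0,\Omega_h^{-1})$. The KL divergence of the limit for $h=0$ from the limit for $h=1$ is therefore $-\frac m2\log(1-\kappa^2)\le m\kappa^2$.

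The lower bound follows from (P4) and $e_j(T)\ge(1-\mathrm{TV})/2$. Finally, $m_j(T)\to\infty$ exactly when $\sup_t(t-N_t)=\infty$. ∎

## Appendix B: Proofs for the online algorithm

**Proof of Lemma 1.** Condition on the columns in $A$, and let $p\ge\nu$ be the dimension of their orthogonal complement. The bound is trivial if $\nu<50$, so assume $p\geq50$.

By (1), $y+\beta^i_jz$ is the projection of a $\mathcal N(0,\sigma_i^2I_n)$ vector that is independent of all columns other than $X_i$. The statistic in (3) therefore equals $|\lambda+g|/\sqrt U$, where
$$g\sim\mathcal N(0,1),\qquad U\sim\chi^2_{p-1},\qquad|\lambda|=\frac{|S_{ij}|}{\sqrt{S_{ii}S_{jj}}}\,\frac{\|z\|}{\sigma_j}.$$
By (1) for node $j$ and (P2), $\|z\|^2/\sigma_j^2$ stochastically dominates $\chi^2_p$. The Gaussian tail bound and (P1) show that
$$|g|\le\kappa\sqrt p/4,\qquad0.64p\le U\le1.44p,\qquad\|z\|^2\ge0.64p\,\sigma_j^2,$$
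except with probability $2e^{-\kappa^2p/32}+3e^{-p/32}$. On this event the statistic is at most $0.32\kappa$ for a non-edge and at least $0.45\kappa$ for an edge. ∎

**Proof of Theorem 2.** Consider the tests that the algorithm would run if given the true $\mathcal G[j-1]$. Their windows and sets $A$ are deterministic, and they satisfy Lemma 1 with $\nu=\nu_j$. The probability that any of them fails is at most $\sum_{j\ge2}(j-1)\delta/j^3<\delta$. If none fails, induction shows that the algorithm runs exactly these tests.

During the $n_j$ samples starting at $\tau_j$, at most $\gamma n_j+B$ nodes arrive. The surplus thus reaches $(1-\gamma)n_j-B\ge d_j+\nu_j$. Since $\tau_j+n_j$ is nondecreasing, processing the nodes in order respects every deadline.

For the converse, assume $j\ge3$. For each $i<j$, let $S$ equal the identity except that $S_{ij}=S_{ji}=\kappa$. Samples before $\tau_j$ are standard Gaussian. Each later sample has KL divergence $\frac{\kappa^2}{1-\kappa^2}+\frac12\log(1-\kappa^2)\le\kappa^2$ from the standard Gaussian. Apply (P4) to these $j-1$ laws. ∎

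**Proof of Corollary 1.** Define $\nu_j'$ as $\nu_j$ with $\delta/(4c+1)$ in place of $\delta$. Starting at $\tau_j$, form $4c+1$ consecutive windows. Close each at the first time $T$ at which its length is at least $N_T-j+\hat d+\nu_j'$. Run Step 2 on each window and take the majority.

The proof of Lemma 1 uses only rows $i$ and $j$ of the precision matrix. These rows are modified in at most $2c$ windows, so the lemma applies to a majority of the windows. The same union bound then proves correctness.

The total length $\ell_k$ of the first $k$ windows satisfies $\ell_k\le\lceil(\ell_{k-1}+d_j+\nu_j'+B)/(1-\gamma)\rceil$, which gives the delay. ∎

## Appendix C: Proof of Proposition 1

Let $X$ be the zero-padded data matrix on $[\tau,T]$, with $n$ rows, and restrict each $\beta^i$ to the first $N_T$ nodes. For $i\le N_\tau$, let $b^i$ minimize $\|Xb\|$ over vectors with $b_i=1$ and at most $d$ other nonzero entries.

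The error $f=b^i-\beta^i$ is supported on a set $A\not\ni i$ of size at most $2d$, drawn from a deterministic family of at most $N_T^d$ sets. Let $P_A$ project onto the span of the columns in $A$. Optimality gives $\|Xf\|\le2\|P_AX\beta^i\|$. For $j\in A$, we also have
$$\|Xf\|\ge|f_j|\operatorname{dist}\big(X_j,\operatorname{span}\{X_l:l\in A\setminus\{j\}\}\big).$$

Put $L=d\log(2N_T)+\log(1/\delta)$. Apply (1), (P1) and (P2), with a union bound over $(i,A,j)$. With probability $1-\delta$, every $\|P_AX\beta^i\|^2$ is at most $C'L\sigma_i^2$ and every squared distance above is at least $n\sigma_j^2/2$. Hence $|f_j|\le\sqrt{8C'L/n}\,\sigma_i/\sigma_j$, which gives (2) when $C$ is large. ∎

## Appendix D: Proof of Theorem 3

### Lower bound

Rank-one perturbations of the precision matrix are familiar hard instances in the static problem [6], [13]. Here we spread the perturbation over time, with geometrically increasing weights.

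**Designing the instances.** Set $q=\lceil\sqrt{6d/\rho}\rceil$ and $K=\lfloor d/q\rfloor$, so that $K\le\rho q/6$. For large $d$,
$$q\ge2,\qquad\log(q4^K)\le\rho q/2,\qquad2^K\ge e^{\sqrt{\rho d}/4}.\tag{4}$$
Let $t_k=2^k\tau$. For each $0\le k<K$, form $q$ disjoint groups among the nodes arriving at time $t_k$, each of size $p_k\ge c(\rho)e^{\rho t_k}/q$. This is possible because $\tau\ge C\log d$.

Choose one node uniformly and independently from every group. Let $b$ equal $2^k$ on the nodes chosen at time $t_k$ and zero elsewhere, and set $S=I+bb^\top$.

The graph consists of a clique on $qK\le d$ nodes and isolated nodes. Its edges have strength $b_ib_j/\sqrt{(1+b_i^2)(1+b_j^2)}\ge1/2$. Hence $S\in\mathcal M(\kappa,d)$, and $\mathcal G_\tau$ has an edge. We show that, up to time $t_K-1$, this mixture is close to the law for $S=I$.

**Proving the bound.** For $t_k\le t<t_{k+1}$, the covariance is $I-\theta_k\theta_k^\top$. Here $\theta_k$ is the restriction of $b/\sqrt{1+W_k}$ to the nodes present, and $W_k=q\sum_{l\le k}4^l$.

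Let $b'$ be an independent copy of $b$. Let $o_l$ count the groups at time $t_l$ in which both choose the same node, and put $O_k=\sum_{l\le k}4^lo_l$.

The Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I-\theta\theta^\top)$ and $\mathcal N(0,I-\theta'\theta'^\top)$ have inner product $(1-(\theta\cdot\theta')^2)^{-1/2}$ under $\mathcal N(0,I)$. The interval $[t_k,t_{k+1})$ contains $t_k$ samples, so the $\chi^2$ divergence of the mixture from the law for $S=I$ satisfies
$$1+\chi^2=\mathbb E\prod_{k<K}\Big(1-\frac{O_k^2}{(1+W_k)^2}\Big)^{-t_k/2}.$$
Convexity in $O_k\in[0,W_k]$, the bounds $q4^k\le W_k\le q4^K-1$, and (4) give
$$-\log\Big(1-\frac{O_k^2}{(1+W_k)^2}\Big)\le\frac{O_k}{W_k}\log(1+W_k)\le\frac\rho2\sum_{l\le k}4^{l-k}o_l.$$
Since $\sum_{k\ge l}t_k4^{l-k}\le2t_l$, it follows that
$$1+\chi^2\le\mathbb E\exp\Big(\frac\rho2\sum_{l<K}t_lo_l\Big)\le\prod_{l<K}\Big(1+\frac{e^{\rho t_l/2}}{p_l}\Big)^q\le\exp\Big(\frac{Kq^2e^{-\rho\tau/2}}{c(\rho)}\Big)\le1.1.$$
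By (P4), $\mathrm{TV}<1/3$. No estimator can then succeed with probability $2/3$ under both laws. Hence $T^*\ge2^K\tau$, and (4) gives the lower bound.

### Upper bound

We prove the bound for any schedule with $N_t\le e^{\rho t}$ and any failure probability $\delta$.

**Geometry of the stream.** For finitely supported vectors, define
$$f\cdot x_t=\sum_{l\le N_t}f_lx_{t,l},\qquad\langle f,g\rangle_t=\mathbb E[(f\cdot x_t)(g\cdot x_t)],\qquad\|f\|_t^2=\langle f,f\rangle_t.$$
Let $s\le t$. By (AS2), the first $N_s$ coordinates of $x_t$ have conditional covariance $S_s^{-1}$ given the others. Hence
$$x_t\overset{\rm law}{=}(\text{zero-padded copy of }x_s)+(\text{independent centered Gaussian vector}).\tag{5}$$
In particular, the form $\langle\cdot,\cdot\rangle_t-\langle\cdot,\cdot\rangle_s$ is positive semidefinite.

Fix $i\le N_\tau$, and write $\beta=\beta^i$, $\sigma=\sigma_i$ and $r=d+1$. A *candidate* is a vector $b$ with $b_i=1$ and at most $r$ nonzero entries. Its error is $u_b=b-\beta$. For $t\ge\tau$, (1) gives
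$$\langle\beta,f\rangle_t=0\ \text{ whenever }f_i=0,\qquad\|b\|_t^2=\sigma^2+\|u_b\|_t^2.\tag{6}$$
For $j\le N_\tau$, we also have $\sigma_j^2|f_j|=|\langle\beta^j,f\rangle_\tau|\le\sigma_j\|f\|_\tau$. By (2), it is therefore enough to find a candidate with $\|u_b\|_\tau<\kappa\sigma/2$.

**Designing the estimator.** Set
$$\eta=10^{-3},\quad\epsilon=\kappa/4,\quad K=\lceil\sqrt{r\log r}\rceil,\quad q=4r/K,\quad H=2re^{4(\rho+1)q+5},$$
$$R=1+\Big\lceil\frac{\log(8H^2/\epsilon^2)}{2\eta}\Big\rceil,\quad\Lambda=C_1r,\quad s_0=\lceil(\rho+1)\tau+\log(4/\delta)\rceil,\quad T_0=\Lambda^{2R}s_0.$$
Here $C_1\ge8$ is a large integer depending only on $\rho$ and $\kappa$.

Let $F$ be an enumerated countable set of candidates, and let $\mu>0$. Call $(F,\mu)$ *valid at time $s$* if both of the following hold:

- every $b\in F$ has $\|u_b\|_s^2\le\mu$;
- some $b^*\in F$ has $\|u_{b^*}\|_s\le\eta\epsilon\sigma/2$.

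We use two lemmas, proven in Appendix E. The first extracts a very rough list from late samples. The second improves a list by moving back in time.

**Lemma 2.** *From the samples in $(T_0,2^KT_0]$ one can construct a pair $(F,\mu)$ that, with probability at least $1-2e^{-s_0}$, is valid at $T_0$ and satisfies $\mu\le4H^2\sigma^2$.*

**Lemma 3.** *Let $s\ge s_0$, and let $(F,\mu)$ be a fixed pair that is valid at $\Lambda^2s$. There is a procedure, using this pair and the samples in $(s,\Lambda^2s]$, for which one of the following holds with probability at least $1-e^{-s}$.*

1. *It stops and returns a candidate $b$ with $\|u_b\|_s\le\sqrt2\,\epsilon\sigma$.*
2. *We have $\mu\ge\epsilon^2\sigma^2/2$, and it returns $F'\subseteq F$ such that $(F',(1-\eta)^2\mu)$ is valid at $s$.*

**Proving the bound.** Start with Lemma 2. Then apply Lemma 3 with $s=\Lambda^{2R-2}s_0,\Lambda^{2R-4}s_0,\dots,s_0$, until it stops. The input of each call depends only on later samples, so it is independent of the samples used in that call.

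If the $R$th call is reached, its input satisfies $\mu\le(1-\eta)^{2(R-1)}4H^2\sigma^2<\epsilon^2\sigma^2/2$. Hence some call stops, and it returns a candidate with $\|u_b\|_\tau\le\sqrt2\epsilon\sigma<\kappa\sigma/2$.

The failure probability is at most $4e^{-s_0}$ per node, and at most $\delta$ over all $i\le N_\tau$. Since $R=O(q+\log r)=O(\sqrt{r/\log r})$, the last sample used has index
$$2^K\Lambda^{2R}s_0\le s_0\exp\big(O(\sqrt{d\log d})\big).$$
For $\delta=1/3$ we have $s_0=O(\tau)$, which completes the proof. ∎

## Appendix E: Proofs of Lemmas 2 and 3

### Proof of Lemma 2

For $0\le k<K$, let $n_k=2^kT_0$, and let $Q_k(f)$ be the average of $(f\cdot x_t)^2$ over $t\in(n_k,2n_k]$. Call $(k,b)$ *admissible* if $b$ is a candidate and $\sum_{l\in\operatorname{supp}b}\tau_l\le qn_k$.

**The truth is admissible at some scale.** Summing a geometric series for each node gives
$$\sum_{k<K}\frac1{n_k}\sum_{l\in\operatorname{supp}\beta:\ \tau_l\le2n_k}\tau_l\le4r.$$
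Hence, for some deterministic $k^*$, the restriction $\tilde\beta$ of $\beta$ to the nodes present at time $2n_{k^*}$ forms an admissible pair with $k^*$. By (1) and (P1), $Q_{k^*}(\tilde\beta)<2\sigma^2$, except with probability $e^{-T_0/8}\le e^{-s_0}$.

**Admissible candidates have limited overfitting.** At most $e^{\rho t}$ nodes arrive at time $t$, so $\sum_le^{-(\rho+1)\tau_l}<1$. The number of admissible supports at scale $n=n_k$ is thus at most
$$e^{(\rho+1)qn}\prod_l\big(1+e^{-(\rho+1)\tau_l}\big)\le e^{(\rho+1)qn+1}.$$

Fix one such support $A$, and let $A_0$ be its nodes present at time $T_0$. We use the column-distance argument of smoothed analysis [14]. Whiten the coordinates in $A_0$ using their covariance at time $T_0$. By (5), the data matrix on $A$ becomes $[G,0]+E$, where $G$ is an $n\times|A_0|$ standard Gaussian matrix independent of $E$.

In these coordinates, $\|f\|_{T_0}$ is the Euclidean norm of the first $|A_0|$ coefficients of $f$. One of these coefficients has square at least $\|f\|_{T_0}^2/r$. Therefore $nQ_k(f)\ge D\|f\|^2_{T_0}/r$, where $D$ is the smallest squared distance from one of the first $|A_0|$ columns to the span of the other columns.

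Let $a=2r/H$. By (P1), (P2) and $n\ge2r$,
$$\mathbb P(D\le an/2)\le r(ea)^{n/4}=re^{-((\rho+1)q+1)n}.$$
A union bound over supports and scales shows that, except with probability $\sum_kre^{1-n_k}\le e^{-s_0}$,
$$\|b\|_{T_0}^2\le HQ_k(b)\quad\text{for all admissible }(k,b).\tag{7}$$

**Building the list.** Let $\hat Q$ be the infimum of $Q_k(b)$ over admissible pairs. On the two events above, (6) and (7) give $\sigma^2/H\le\hat Q<2\sigma^2$.

Let $F$ consist of the rational candidates $b$ for which some $(k,b)$ is admissible with $Q_k(b)<2H\hat Q$. Set $\mu=2H^2\hat Q\le4H^2\sigma^2$. By (6) and (7), every $b\in F$ has $\|u_b\|_{T_0}^2\le\mu$. Since $Q_{k^*}(\tilde\beta)<2\sigma^2\le2H\hat Q$, the set $F$ contains vectors arbitrarily close to $\tilde\beta$. Hence $(F,\mu)$ is valid at $T_0$. ∎

### Proof of Lemma 3

Write $s'=\Lambda s$ and $s''=\Lambda^2s$.

**Partitioning without knowing the norms.** For $t\in\{s,s'\}$, group the elements of $F$ by their support within the first $N_t$ nodes. There are at most $e^{\rho rt}$ groups. Restricted to these nodes, a group is a set $X$ of dimension at most $r$. It has $\|\cdot\|_t$-diameter at most $2\sqrt\mu$, so it is bounded.

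The closed convex hull of $X-X$ is the unit ball of a norm on its span. This norm depends only on $F$, and $\|\cdot\|_t$ is at most $2\sqrt\mu$ times it. A greedy $\eta/4$-net of $X$ in this norm has at most $(1+8/\eta)^r\le e^{9r}$ points, by the volume bound. We thus obtain a partition of $F$ into at most $e^{(\rho+9)rt}$ cells of $\|\cdot\|_t$-diameter at most $\eta\sqrt\mu$.

Call the cells for $t=s$ *coarse*. Call their nonempty intersections with the cells for $t=s'$ *fine*. Represent each cell by its first element.

**Measuring inner products.** Let $[f,g]$ and $[f,g]'$ be the averages of $(f\cdot x_t)(g\cdot x_t)$ over $(s,s']$ and $(s',s'']$, respectively. We use the following measurements:

- $[c,c]$ and $[c,c-c']$, for coarse representatives $c,c'$;
- $[a-c,a-c]'$, for each fine representative $a$ and the representative $c$ of its coarse cell.

The first family has at most $2e^{2(\rho+9)rs}$ members, each averaging $(\Lambda-1)s$ samples. The second has at most $e^{2(\rho+9)rs'}$ members, each averaging $(\Lambda-1)s'$ samples. Every vector involved has $\|\cdot\|_t^2\le4(\sigma^2+\mu)$.

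Let $\zeta=\eta^2\epsilon^2/3$. If $C_1$ is large enough, (P3) and a union bound show that all measurements are within $\zeta(\sigma^2+\mu)$ of their means with probability at least $1-e^{-s}$. We work on this event.

**Stopping.** Take the first coarse representative $c$, and return it if $\mu\le\epsilon^2[c,c]$. By (6), the mean of $[c,c]$ lies in $[\sigma^2,\sigma^2+\mu]$. Stopping therefore implies $\mu\le2\epsilon^2\sigma^2$, which is the first outcome.

Not stopping implies $\mu\ge\epsilon^2\sigma^2/2$. In that case, rescale the signals so that $\mu=1$. All measurement errors are then at most $\eta^2$, and $\|u_{b^*}\|_{s''}\le\eta$.

**Pruning.** Delete the coarse cell represented by $c$ if both of the following hold.

- **(T1)** $[a-c,a-c]'\le17\eta$ for every fine representative $a$ in the cell.
- **(T2)** $[c,c-c']>1/2$ for some coarse representative $c'$.

Condition (T1) certifies that the cell is still small at time $s'$. If such a cell contained the truth, then $c$ would nearly satisfy the orthogonality in (6), which (T2) rules out. Let $F'$ be the union of the remaining cells.

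**The cell of $b^*$ survives.** Let $c$ and $a$ be the coarse and fine representatives of $b^*$, and suppose (T1) holds. Monotonicity of the norms gives $\|a-c\|_{s'}^2\le17\eta+\eta^2$. Hence
$$\|u_c\|_{s'}\le\|c-a\|_{s'}+\|a-b^*\|_{s'}+\|u_{b^*}\|_{s'}<0.14.$$
For $t\in(s,s']$ and any $c'$, we have $\|c-c'\|_t\le2$. By (6), $\langle c,c-c'\rangle_t=\langle u_c,c-c'\rangle_t\le0.28$. Thus (T2) fails.

**Every cell containing a large error is deleted.** Suppose the cell of $c$ contains some $b$ with $\|u_b\|_s>1-\eta$. Then every $a$ in the cell has $\|u_a\|_s\ge1-2\eta$.

By (5), the formula $|f|^2=\|f\|_{s''}^2-\|f\|_s^2$ defines a seminorm. Validity at $s''$ gives $|u_a|^2\le1-(1-2\eta)^2\le4\eta$ throughout the cell. Therefore
$$\|a-c\|_{s''}^2=\|a-c\|_s^2+|u_a-u_c|^2\le\eta^2+16\eta,$$
and (T1) holds.

Now let $c'$ represent the coarse cell of $b^*$, so that $\|u_{c'}\|_s\le2\eta$. For $t\in(s,s']$, the form $\langle\cdot,\cdot\rangle_t-\langle\cdot,\cdot\rangle_s$ is positive semidefinite and dominated by $|\cdot|^2$. The Cauchy–Schwarz inequality gives
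$$|\langle u_c,u_{c'}\rangle_t|\le\|u_c\|_s\|u_{c'}\|_s+|u_c|\,|u_{c'}|\le2\eta+2\sqrt\eta.$$
By (6),
$$\langle c,c-c'\rangle_t=\|u_c\|_t^2-\langle u_c,u_{c'}\rangle_t\ge1-6\eta-2\sqrt\eta>0.9.$$
Thus (T2) holds as well, and the cell is deleted.

Consequently, $F'$ contains $b^*$, and all its elements satisfy $\|u_b\|_s\le1-\eta$. This is the second outcome. ∎
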